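# How Much Search Time Does Detailed Balance Cost?

Claude

*Autonomous unpublished manuscript*

### – Sharp Hitting-time Exponents for Mixtures of Independence Samplers

## Abstract

Maciuca and Zhu computed the mean first hitting time of the Independence Metropolis Sampler. They left open whether detailed balance is needed, and what happens when several such samplers act on different coordinates. We treat the two questions together. Fix a positive target on a product of $M$ finite spaces and one positive independence proposal per coordinate. We compare Metropolis with every accept–reject rule that uses these proposals and preserves the target, with memory allowed.

If some rule commutes between two states in mean time $T$, then Metropolis does so in time $O(T^{3/2})$ for $M=1$, and $O(T^{M+1})$ for fixed $M\ge2$. The same bounds hold for the Metropolis hitting time of a state from a stationary start, provided some rule hits that state in mean time at most $T$ from every start. Both exponents are attained. For $M\ge2$, the extremal target can have almost all its mass on the mode and be close to the product proposal, and the gap becomes exponential as $M$ grows. Allowing Metropolis to choose new coordinate-wise proposals lowers the exponent from $M+1$ to $M$, and no further.

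**Keywords** Markov Chain Monte Carlo, Hitting Time, Independence Metropolis Sampler, Non-reversible Markov Chain.

## 1 Introduction

A Markov chain search has two ingredients. A heuristic $q$ suggests states, and an acceptance rule filters the suggestions so that a target $p$ is preserved. Maciuca and Zhu [11] fixed the rule to be that of Metropolis and found exactly how the hitting time depends on the heuristic. They raised two questions which their formula does not answer.

1. Is detailed balance necessary in search? Preserving $p$ is a weaker requirement, and another rule might make better use of the same suggestions.
2. How does a combination of samplers behave? In applications a state has many components, each with its own heuristic, and one component is changed at a time.

For general proposals, the cost of detailed balance has no bound. If the proposal rotates a cycle carrying the uniform target, then accepting every move is valid, while Metropolis never moves. For independence proposals one might expect the cost to be at most quadratic, as it is for lifted chains [4].

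In this paper we determine the worst-case cost for finite mixtures of coordinate-wise independence samplers. Time is measured either by round trips, or by hitting times with the starting conventions given in the abstract. The cost is polynomial, but its degree is never two. It is $3/2$ for one sampler and $M+1$ for $M\ge2$ samplers.

Section 2 gives the definitions and summarizes the results. Section 3 reviews earlier work and states the facts that we use. Section 4 contains the theorems and proofs, and Section 5 lists what remains open.

## 2 Overview of our results

Let $\Omega=\Omega_1\times\cdots\times\Omega_M$ be finite with at least two states, and let $p>0$ be the target. We regard the sets $\Omega_\ell$ as disjoint and call their elements *labels*. Writing a label $a$ into its coordinate of a state $u$ gives a state $u^a$.

Coordinate $\ell$ is selected with probability $w_\ell>0$, and a label is then drawn from $q_\ell>0$. Thus a *heuristic* is a positive probability on labels,
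$$r(a)=w_\ell\, q_\ell(a),\qquad a\in\Omega_\ell .$$
We put $q=q_1\otimes\cdots\otimes q_M$. If $u$ and $v$ differ in coordinate $\ell$ alone, we call them *neighbors*. The stationary Metropolis chain steps from $u$ to $v$ with probability
$$c_r(u,v)=\min\{p(u)r(v_\ell),\ p(v)r(u_\ell)\}.\tag{1}$$
For $M=1$ we have $r=q$, and this is the Independence Metropolis Sampler (IMS).

**Definition 1** *A* rule *for $(p,r)$ is a Markov chain $(X_n,Z_n)$ with $X_n\in\Omega$ and with memory $Z_n$ in a countable set. At step $n$, a label $Y_n\sim r$ is drawn independently of the past. A fixed randomized function of $(X_{n-1},Z_{n-1},Y_n)$ then chooses $X_n\in\{X_{n-1},X_{n-1}^{Y_n}\}$ and $Z_n$. The chain must have a stationary law under which $X_n\sim p$, and we fix one such law.*

A rule may be designed with full knowledge of $p$ and of the states being sought. Let $\sigma(x)=\min\{n\ge0:X_n=x\}$. For $x\neq y$, a *crossing* is a piece of trajectory that starts at $x$, ends at $y$, and visits neither in between.

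**Definition 2** *The* hitting time *and* round-trip time *of a rule are*
$$H(x)=\sup_{u,z}E_{u,z}[\sigma(x)],\qquad C(x,y)=\frac1{P(\text{a crossing starts at time }0)},$$
*where $P$ refers to the stationary chain.*

For an irreducible rule without memory, $C(x,y)$ is the commute time $E_x[\sigma(y)]+E_y[\sigma(x)]$ [1, Chapter 2].

**Definition 3** *For the Metropolis chain with heuristic $r$, let $C_r(x,y)$ be the commute time, and let*
$$\bar H_r(x)=\sum_up(u)E_u[\sigma(x)],\qquad E[\tau(x)]=1+\sum_uq(u)E_u[\sigma(x)].$$

The last quantity is the one studied in [11]. We bound $\bar H_r(x)$ in terms of $T=H(x)$, and $C_r(x,y)$ in terms of $T=C(x,y)$. In both comparisons the worst case is as follows, up to factors depending only on $M$.

| Setting | Worst Metropolis time |
|---|---|
| $M=1$, same heuristic | $T^{3/2}$ |
| $M\ge2$, same heuristic | $T^{M+1}$ |
| $M\ge2$, Metropolis given its best heuristic | $T^{M}$ |

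Read in reverse, these are lower bounds for all rules. For example, when $M\ge2$ no rule makes round trips faster than $\frac14(C_r(x,y)/M^2)^{1/(M+1)}$.

Three states illustrate the first row. Take
$$p=(0.99,\ 0.0001,\ 0.0099),\qquad q=(0.0099,\ 0.0001,\ 0.99).$$
The IMS has $E[\tau(2)]\approx502{,}513$. The rule "reject the move $1\to3$ and accept everything else" also preserves $p$, and it reaches state 2 in $10{,}000$ steps on average from either other state. By Theorem 3, no instance with $H(x)=10{,}000$ has a larger $E[\tau(x)]$.

The second row has a different cause. A rule can pick up a rare label, copy it piece by piece into the other coordinates, and then overwrite it. To reverse the last move, the heuristic must guess the whole label at once. Detailed balance therefore almost forbids that move.

## 3 Previous results

### 3.1 The IMS and reversible chains

For $M=1$, number the states $1,\dots,N$ so that $\omega(k)=q(k)/p(k)$ is nondecreasing. Put
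$$\beta_k=\sum_{j\ge k}p(j),\qquad \gamma_k=\sum_{j\le k}q(j)+\omega(k)\beta_{k+1}.$$
Then $\omega(1)=\gamma_1\le\dots\le\gamma_N=1$.

**Theorem 1** (Liu [9]; Maciuca and Zhu [11]). *The nontrivial eigenvalues of the IMS are $1-\gamma_k$ for $k<N$. They have $p$-orthogonal right eigenvectors $v_k=(0,\dots,0,\beta_{k+1},-p(k),\dots,-p(k))$, with $\beta_{k+1}$ in position $k$. Moreover,*
$$\frac1{\min\{p(x),q(x)\}}\le E[\tau(x)]=\frac1{p(x)\gamma_x}\le\frac1{\min\{p(x),q(x)\}\,(1-\|p-q\|_{TV})}.\tag{2}$$

For general $M$, a *flow* is a nonnegative function $\theta$ on ordered pairs of neighbors. Its *divergence* at a state is outflow minus inflow. Its *energy* is $\mathcal E_r(\theta)=\sum_{(u,v)}\theta(u,v)^2/c_r(u,v)$.

**Theorem 2** (see Aldous and Fill [1, Chapters 2–3]). *$\bar H_r(x)$ is the least energy of a flow with divergence $d=\mathbf 1_x-p$, and $C_r(x,y)$ is the least energy of a flow with divergence $d=\mathbf 1_x-\mathbf 1_y$. Given a $p$-orthogonal eigenbasis $v_k$ for the nontrivial eigenvalues $\lambda_k$, each minimum equals*
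$$\sum_k\frac{\big(\sum_ud(u)v_k(u)\big)^2}{(1-\lambda_k)\sum_up(u)v_k(u)^2}.$$
*Finally, starting from $y$, the expected time spent at $y$ before hitting $x$ is $p(y)C_r(x,y)$.*

Suppose $x\in S$ and $y\notin S$. Applying Cauchy–Schwarz to the edges leaving $S$ gives
$$\bar H_r(x)\ge\frac{p(S^c)^2}{c_r(S,S^c)},\qquad C_r(x,y)\ge\frac1{c_r(S,S^c)}.\tag{3}$$

### 3.2 Chains without detailed balance

Metropolis has the largest transition probabilities among reversible rules [13]. It therefore has the smallest commute times and stationary hitting times among them; see Choi and Huang [5] for comparisons of this kind. Bierkens [3] constructed non-reversible acceptance rules by adding a circulation to the stationary flux.

The closest limits on such constructions concern *lifts*, which add memory to a chain while keeping its stationary flux. Diaconis, Holmes and Neal [6] obtained a square-root improvement of the mixing time by lifting. Chen, Lovász and Pak [4] showed that no lift does better, up to a logarithmic factor. Limits for lifts of diffusions appear in [7, 8]. These results do not cover our rules, which may carry far more flux than (1) along an edge.

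For coordinate-wise independence proposals, Ascolani, Roberts and Zanella [2] compare Metropolis with the Gibbs sampler when the conditional importance ratios are bounded. Our constants do not depend on these ratios. We know of no earlier sharp comparison with all rules that use the same proposals.

## 4 The hitting-time analysis

We first extract a flow from a fast rule. Building flows from random paths is a standard method [10], and our crossings are the reactive trajectories of [12]. The difficulty is that this flow may use edges which Metropolis hardly ever crosses.

### 4.1 Turning a rule into a flow

Run the rule in stationarity for all $n\in\mathbb Z$. For $u\ne v$, put $\phi(u,v)=P(X_{-1}=u,X_0=v)$. By stationarity, every set of states is entered and left at the same rate. We treat two cases in parallel:

* **Case H:** $T=H(x)<\infty$.
* **Case C:** $T=C(x,y)<\infty$.

In both cases $T\ge1$.

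**Proposition 1** *There is a flow $f\le T\phi$ whose divergence is $\mathbf 1_x-p$ in Case H, and $\rho(\mathbf 1_x-\mathbf 1_y)$ with $\rho\ge1/2$ in Case C.*

[Proof] In Case H, let $\sigma_n=\min\{k\ge0:X_{n+k}=x\}$ and set
$$f(u,v)=E[\sigma_0;\ X_{-1}=u,\ X_0=v].$$
The Markov property gives $f\le T\phi$. By stationarity, the divergence at $u\ne x$ is
$$E[\sigma_0;X_{-1}=u]-E[\sigma_0;X_0=u]=E[\sigma_1-\sigma_0;X_0=u]=-p(u).$$
The value at $x$ follows because divergences sum to zero.

In Case C, call a crossing *short* if it has at most $2T$ steps, and set
$$f(u,v)=T\,P(X_{-1}=u,\ X_0=v,\ \text{and this step belongs to a short crossing}).$$
Different crossings share no step. Split the event according to the starting time of the crossing, and shift that time to zero. This shows that $f(u,v)$ is the expected number of steps $u\to v$ in a crossing conditioned to start at time zero, counted only when the crossing is short. Hence the divergence is $\rho(\mathbf 1_x-\mathbf 1_y)$, where $\rho$ is the conditional probability of being short.

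The same shift shows that the mean length of this crossing is $T$ times the probability that a given step belongs to a crossing. This is at most $T$, so Markov's inequality gives $\rho\ge1/2$. □

### 4.2 One sampler: the exponent $3/2$

Let $M=1$. For any rule, define $R(x)=1/P(X_0=Y_0=x)$, the mean spacing between accepted proposals of $x$. For the IMS,
$$1/R(x)=\sum_u\min\{p(u)q(x),p(x)q(u)\}=p(x)\gamma_x,$$
so $R(x)=E[\tau(x)]$. The best value over all rules also has an exact formula.

**Proposition 2** *For $M=1$,*
$$\max_{\text{rules}}\frac1{R(x)}=\min_{S\subseteq\Omega\setminus\{x\}}p(S\cup\{x\})\,q(S^c).$$

[Proof] Put $g(u,v)=P(X_{-1}=u,\ X_0=Y_0=v)\le p(u)q(v)$, allowing $u=v$. Stationarity gives $1/R(x)=g(x,\Omega)$ and $g(x,S)\le g(S^c,S)=g(S,S^c)$. Therefore
$$1/R(x)\le g(x,S^c)+g(S,S^c)\le p(S\cup\{x\})q(S^c).$$

Conversely, give each ordered pair $(u,v)$ the capacity $p(u)q(v)$, and split $x$ into a source and a sink. The cuts have exactly the capacities in the statement. By the max-flow min-cut theorem, some flow $g$ attains their minimum, and it saturates the direct arc from source to sink. Accept $u\to v$ with probability $g(u,v)/(p(u)q(v))$. This rule, which may be reducible, preserves $p$ and attains the bound. □

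Let
$$\psi(T)=\frac{T^2}{2\sqrt T-1}.$$
This function increases for $T\ge1$, and $\psi(T)\sim\frac12T^{3/2}$.

**Theorem 3** *Let $M=1$. Every rule with $H(x)=T$ satisfies*
$$E[\tau(x)]\le\psi(T),\qquad \bar H_q(x)\le\psi(T)+T\ln T.$$
*Every rule with $C(x,y)=T$ satisfies $C_q(x,y)\le2\psi(T)+T\ln T$.*

*Conversely, for each $T>1$ there is a three-state instance and a rule without memory such that $H(x)=T$ and $C(x,y)=T+T/(\sqrt T-1)$, while*
$$E[\tau(x)]=\psi(T),\qquad \bar H_q(x)\ge(1-1/T)\psi(T),\qquad C_q(x,y)\ge\psi(T).$$

[Proof] First we show that
$$E[\tau(x)]\le\psi(R(x)).\tag{4}$$
Write $F=1/R(x)$, $Q=\sum_{j<x}q(j)$, $t=\sqrt{Q\beta_{x+1}}$, and
$$h=1/E[\tau(x)]=p(x)q(x)+p(x)Q+q(x)\beta_{x+1}.$$
Apply Proposition 2 with $S=\emptyset$, $S=\Omega\setminus\{x\}$ and $S=\{j>x\}$. We obtain $F\le p(x)$, $F\le q(x)$ and $F\le h+t^2$. With the arithmetic–geometric mean inequality, these give
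$$h\ge\max\{F^2+2Ft,\ F-t^2\}.$$
The first expression increases in $t$ and the second decreases. They agree at $t=\sqrt F-F$, where both equal $2F^{3/2}-F^2$. This proves (4).

Secondly, $R(x)\le T$. In Case H the chain must wait for a proposal of $x$, so $q(x)\ge1/T$. By Proposition 1 it leaves $x$, and hence enters $x$, at rate at least $(1-p(x))/T$. Thus
$$1/R(x)\ge p(x)q(x)+(1-p(x))/T\ge1/T.$$
In Case C every crossing leaves $x$ and enters $y$, so both $R(x)$ and $R(y)$ are at most $T$.

Thirdly, substitute the eigenvectors of Theorem 1 into Theorem 2. Their squared norms are $p(k)\beta_k\beta_{k+1}$. Using $p(k)=\beta_k-\beta_{k+1}$ and summing by parts, we get
$$\bar H_q(x)=(1-p(x))E[\tau(x)]+\sum_{k<x}\frac{1-\beta_{k+1}}{\beta_{k+1}}\Big(\frac1{\gamma_k}-\frac1{\gamma_{k+1}}\Big),\tag{5}$$
$$C_q(x,y)=E[\tau(x)]+E[\tau(y)]+\sum_{k=\min(x,y)}^{\max(x,y)-1}\frac1{\beta_{k+1}}\Big(\frac1{\gamma_k}-\frac1{\gamma_{k+1}}\Big).\tag{6}$$

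It remains to bound the sums, which we may assume nonempty. Any rule moves from $\{j>k\}$ to $\{j\le k\}$ at rate at most $\beta_{k+1}\sum_{j\le k}q(j)\le\beta_{k+1}\gamma_k$. For $k$ in the range of summation, this rate is at least $(1-\beta_{k+1})/T$ in Case H, by Proposition 1. It is at least $1/T$ in Case C, since every crossing passes between the two sets. So the relevant sum is at most
$$T\sum_k\Big(1-\frac{\gamma_k}{\gamma_{k+1}}\Big)\le T\ln\frac1{\gamma_{k_0}},$$
where $k_0$ is its first index.

In Case H, the inflow of $f$ at state 1 lies between $p(1)$ and $Tq(1)$, so $\gamma_{k_0}=\omega(1)\ge1/T$. In Case C, we have $\gamma_{k_0}\ge q(k_0)\ge1/R(k_0)\ge1/T$. The upper bounds follow.

For the converse, put $F=1/T$, $x=2$, $y=1$, and
$$p=(1-\sqrt F,\ F,\ \sqrt F-F),\qquad q=(\sqrt F-F,\ F,\ 1-\sqrt F).$$
Reject only the move $1\to3$. Under $p$, state 1 is entered and left at rate $F(1-\sqrt F)$, and state 2 at rate $F(1-F)$. Hence $p$ is stationary. Proposals of 1 and 2 are always accepted, which gives the stated values of $H$ and $C$. Finally $h=2F^{3/2}-F^2$, and the sums in (5) and (6) are nonnegative. □

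In this example the IMS attains the upper bound in (2), while the hitting time of the new rule equals the lower bound.

### 4.3 Several samplers: the bounds $T^{M+1}$ and $T^M$

Let $p[a]$ be the probability under $p$ that the state contains the label $a$. Mixing these marginals into $r$ gives the heuristic
$$\tilde r(a)=\frac{r(a)}2+\frac{p[a]}{2M}.$$

**Theorem 4** *Let $M\ge2$. If a rule for $(p,r)$ has $H(x)=T$, then*
$$\bar H_r(x)\le M^2(4T)^{M+1},\qquad \bar H_{\tilde r}(x)\le M^3(8T)^M.$$
*If a rule for $(p,r)$ has $C(x,y)=T$, the same two bounds hold for $C_r(x,y)$ and $C_{\tilde r}(x,y)$, respectively.*

The proof has two parts. We show that the flow $f$ of Proposition 1 cannot concentrate too much on states made of rare labels. We then spread $f$ out to make its energy small.

A *word* is a sequence $\mathbf a=(a_1,\dots,a_j)$ of labels from distinct coordinates. Put $|\mathbf a|=j$ and $r(\mathbf a)=\prod_ir(a_i)$. Let $x^{\mathbf a}$ be the result of writing these labels into $x$. Let $I(u)$ denote the inflow of $f$ at $u$. By Proposition 1, the outflow at any $u\neq x$ is at most $I(u)$.

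**Lemma 1** *For $u\ne x$,*
$$I(u)\le T\sum_{\mathbf a:\,x^{\mathbf a}=u}(4T)^{|\mathbf a|-1}r(\mathbf a).$$
*This remains true if the term of every word of length $M$ is replaced by $(4T)^{M-2}p[a_1]r(a_2)\cdots r(a_M)$.*

[Proof] Let $A$ be the event that $X_{-1}\ne X_0=u$ and that $x$ was visited before time zero. In Case C, require also that the last such visit was at most $2T$ steps ago. In Case H, an earlier visit exists almost surely, by stationarity and $H(x)<\infty$. So in both cases $I(u)\le T\,P(A)$.

On $A$, list the coordinates that have changed since the last visit to $x$. Order them by the times $t_1<\dots<t_j=0$ of their last changes, and let $a_1,\dots,a_j$ be their labels in $u$. Then $x^{\mathbf a}=u$, each $Y_{t_i}$ equals $a_i$, and the chain avoids $x$ during $[t_1,0]$.

Fix the word and the gaps $d_i=t_i-t_{i-1}$. Conditioning successively on the past shows that this outcome has probability at most
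$$r(a_1)\prod_{i=2}^jG(d_i)\,r(a_i).$$
Here $G(d)=\sup_{v,z}P_{v,z}(\sigma(x)>d-1)$ in Case H, and $G(d)=\mathbf 1\{d\le2T\}$ in Case C.

We claim that $\sum_{d\ge1}G(d)\le4T$. This is clear in Case C. In Case H, Markov's inequality shows that each block of $\lfloor2T\rfloor$ steps misses $x$ with conditional probability at most $1/2$. The sum is therefore at most $2\lfloor2T\rfloor$. Summing over gaps and words proves the first statement.

When $j=M$, the state at time $t_2-1$ contains $a_1$. This event has probability $p[a_1]$ and is independent of $Y_{t_2}$. Use it in place of $Y_{t_1}=a_1$, and sum over $d_3,\dots,d_M$ only. This proves the second statement. □

**Lemma 2** *Let $r'\ge r/2$ be a heuristic, and let $W_1,\dots,W_M\ge0$ satisfy*
$$I(u)\le T\sum_{\mathbf a:\,x^{\mathbf a}=u}W_{|\mathbf a|}\,r'(\mathbf a)\qquad\text{for all }u\ne x.$$
*Then some flow $\theta$ has the same divergence as $f$, and*
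$$\mathcal E_{r'}(\theta)\le2MT^2\Big(2+\sum_{j=1}^MjW_j\Big).$$

[Proof] A *line* in direction $\ell$ is a set obtained by fixing all coordinates except $\ell$. For a line $L$ and $u\in L$, put
$$\mu_L(u)=\sum_{v\in L\setminus\{u\}}f(u,v),\qquad\nu_L(u)=\sum_{v\in L\setminus\{u\}}f(v,u).$$
These two functions have the same total $F_L$. On lines with $F_L=0$ set $\theta=0$. On the others set
$$\theta(u,v)=\mu_L(u)\nu_L(v)/F_L,\qquad u\ne v\in L.$$
Both $f$ and $\theta$ contribute $\mu_L(u)-\nu_L(u)$ to the divergence at $u$ along $L$. So their divergences agree.

Since $f\le T\phi$, we have $\mu_L,\nu_L\le Tp$. Hence $\sum_{u\in L}\mu_L(u)^2/p(u)\le TF_L$, and likewise for $\nu_L$. By (1),
$$\frac1{c_{r'}(u,v)}\le\frac1{p(u)r'(v_\ell)}+\frac1{p(v)r'(u_\ell)}.$$
The energy of $\theta$ on $L$ is therefore at most
$$\frac T{F_L}\sum_{u\in L}\frac{\mu_L(u)^2+\nu_L(u)^2}{r'(u_\ell)}.\tag{7}$$
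We sum (7) over the lines in a fixed direction $\ell$, separating two kinds of terms.

*Terms with $u_\ell=x_\ell$.* The rule acquires the label $x_\ell$ at rate at most $r(x_\ell)$, and loses it at the same rate. So the sum of $\mu_L(u)+\nu_L(u)$ over these terms is at most $2Tr(x_\ell)$. Since $\mu_L,\nu_L\le F_L$ and $r\le2r'$, they contribute at most $4T^2$.

*Terms with $u_\ell\ne x_\ell$.* Every word producing $u$ contains $u_\ell$. Deleting this label leaves a possibly empty word $\mathbf b$, with no label from $\Omega_\ell$, such that $x^{\mathbf b}\in L$. The label can be reinserted in $|\mathbf b|+1$ positions. Summing over such $\mathbf b$ gives
$$\mu_L(u),\ \nu_L(u)\le I(u)\le r'(u_\ell)\,h_L,\qquad h_L=T\sum_{\mathbf b}(|\mathbf b|+1)W_{|\mathbf b|+1}\,r'(\mathbf b).$$
These terms thus contribute at most $2Th_L$ to (7). Each $\mathbf b$ belongs to one line in direction $\ell$, and the words of any given length have total $r'$-weight at most one. Hence $\sum_Lh_L\le T\sum_jjW_j$.

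Adding the two contributions over the $M$ directions proves the lemma. □

[Proof of Theorem 4] In Case C we rescale $\theta$ by $1/\rho\le2$. Theorem 2 and Lemma 2 then show, in both cases, that the Metropolis time with heuristic $r'$ is at most
$$8MT^2\Big(2+\sum_jjW_j\Big).\tag{8}$$

For $r'=r$, Lemma 1 allows $W_j=(4T)^{j-1}$. The bracket in (8) is at most $2M(4T)^{M-1}$, which gives $M^2(4T)^{M+1}$.

For $r'=\tilde r$, we have $r(a)\le2\tilde r(a)$ and $p[a]\le2M\tilde r(a)$. The second statement of Lemma 1 allows $W_j=M2^j(4T)^{M-2}$. The bracket is at most $M^22^{M+1}(4T)^{M-2}$, which gives $M^3(8T)^M$. □

### 4.4 An example attaining both exponents

Maciuca and Zhu identify two conditions for fast search: a dominant mode, and a heuristic close to the target. Our example can satisfy both as strongly as desired.

**Theorem 5** *Let $M\ge2$ and $m\ge1$ be integers, and let $0<\delta\le1/(8M)$. There are a finite product space, positive $p$ and $r$ with $w_\ell=1/M$, states $x,y$, and an irreducible rule without memory, with the following properties.*

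1. *$p(x)>1-4M\delta$ and $\|p-q\|_{TV}<4M\delta$.*
2. *The rule has $H(x),\,C(x,y)<2Mm/\delta^2$.*
3. *Metropolis has $\bar H_r(x),\,C_r(x,y)\ge m^{M+1}/4$ and $E[\tau(x)]\ge\delta^{M-1}m^{M+1}/2$.*
4. *For every heuristic $r'$, Metropolis has $\bar H_{r'}(x),\,C_{r'}(x,y)\ge\delta m^M/4$.*

Fixing $M$ and $\delta$ and letting $m\to\infty$ shows that both exponents in Theorem 4 are sharp.

[Proof] *The labels.* Every coordinate has labels called $0$ and $1$. Put $x=(0,\dots,0)$ and $y=(1,\dots,1)$. For each *type* $s\in\{0,1\}$ there are further labels:

* coordinate 1 has *keys* $\langle s;k_2,\dots,k_M\rangle$, with each $k_\ell\in\{1,\dots,m\}$;
* every other coordinate has *digits* $\langle s;k\rangle$, with $k\in\{1,\dots,m\}$.

Their probabilities are as follows.

| Label | $1$ | each digit | each key of type 0 | each key of type 1 |
|---|---|---|---|---|
| $q_\ell$ | $\delta$ | $\delta/m$ | $\delta^2m^{-M}$ | $\delta m^{-M}$ |

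The label $0$ receives the remaining mass, which is at least $1-3\delta$. Thus $q(x)\ge1-3M\delta>1/2$.

*The rule.* Let $K=\langle s;k_2,\dots,k_M\rangle$ be a key, and put $D_\ell=\langle s;k_\ell\rangle$ and $\bar s=1-s$. Draw the path
$$\begin{aligned}(s,\dots,s)&\to(K,s,\dots,s)\to(K,D_2,s,\dots,s)\to\cdots\to(K,D_2,\dots,D_M)\\&\to(\bar s,D_2,\dots,D_M)\to(\bar s,\bar s,D_3,\dots,D_M)\to\cdots\to(\bar s,\dots,\bar s).\end{aligned}$$
The step that removes $K$ is its *erasure*. The union of all these paths is the *track*. Each track state other than $x$ and $y$ has one outgoing arrow. On the track, accept exactly the proposals that follow an arrow. Off the track, accept everything. Denote this acceptance function by $\alpha_0$.

Put $B=Mm/\delta^2$. The mean waiting time is $B$ at $x$. It is $\delta B$ at $y$ and before each digit is written. It is at most $M/\delta=\delta B/m$ at the other track states. A lap from $x$ through $y$ and back has $4M$ moves, so its mean duration $\Lambda$ satisfies
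$$B<\Lambda<(1+4M\delta)B\le3B/2.$$
In particular, $C(x,y)=\Lambda<2B$.

Until it meets the track, the chain agrees with the chain that always accepts. That chain refreshes all coordinates within $M^2$ steps on average, and is then at $x$ with probability $q(x)>1/2$. The track is therefore reached in mean time at most $2M^2\le B/2$. From the track, $x$ is reached in mean time at most $\Lambda$. Hence $H(x)<2B$.

*The target.* Let $p_0$ be the stationary law. Then $p_0(u)$ is the mean time spent at $u$ in one lap, divided by $\Lambda$. It is supported on the track, and
$$p_0(x)=B/\Lambda>1-4M\delta,\qquad p_0(y)=\delta B/\Lambda>\delta/2.$$
A state $v$ immediately following an erasure is visited in a fraction $m^{1-M}$ of the laps. Therefore
$$p_0(v)\le(B/\Lambda)\,\delta m^{-M}.\tag{9}$$

*The bottleneck.* Let $S$ consist of the states whose first label is $0$ or a key of type 0. Then $x\in S$ and $y\notin S$. An edge leaving $S$ changes the first coordinate, so its ends share the *tail* $(u_2,\dots,u_M)$. With target $p_0$, the edge has positive weight (1) only if both ends are on the track.

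A track state in $S$ has no label $1$ in its tail, and a track state outside $S$ has no label $0$ in its tail. A shared tail thus consists entirely of digits. The only track states with such a tail are the two ends of one erasure.

The erasure of $K$, ending at $v$, has weight at most $p_0(v)r'(K)$. Each key has one erasure, so (9) gives
$$c_{r'}(S,S^c)\le(B/\Lambda)\,\delta m^{-M}\,r'(\text{keys})\tag{10}$$
for every heuristic $r'$. For the original heuristic, $r(\text{keys})=(\delta^2+\delta)/(Mm)\le\delta/m$.

*Making the target positive.* For small $\zeta>0$, put
$$p=(1-\zeta)p_0+\zeta q,\qquad\alpha(u,a)=\frac{(1-\zeta)p_0(u)\alpha_0(u,a)+\zeta q(u)}{p(u)}.$$
The flux of this rule under $p$ is a mixture of two stationary fluxes: that of $\alpha_0$ under $p_0$, and that of the always-accepting chain under $q$. So it preserves $p$. It is irreducible because $\alpha>0$.

As $\zeta\to0$, we have $\alpha\to\alpha_0$. Both $x$ and $y$ are reachable from every state under $\alpha_0$, so their mean hitting times converge. The weights (1) converge uniformly in $r'$. Since $B/\Lambda<1$, we can fix $\zeta$ so that property 2 holds, $p(x)>1-4M\delta$, $p(y)>\delta/2$, and
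$$c_r(S,S^c)\le\delta^2m^{-M-1},\qquad c_{r'}(S,S^c)\le\delta m^{-M}\quad\text{for all }r'.$$

Property 1 follows from $\|p-q\|_{TV}\le1-\min\{p(x),q(x)\}$. The bounds on $\bar H$ and $C$ in properties 3 and 4 follow from (3). Finally, the last statement of Theorem 2 gives
$$E[\tau(x)]\ge q(y)\,p(y)\,C_r(x,y)\ge\delta^M\cdot\frac\delta2\cdot\frac{m^{M+1}}{\delta^2}.\qquad\square$$

Taking $\delta=1/(400M)$ and $m=2/\delta$ gives an exponential separation.

**Corollary 1** *For every $M\ge2$ there is an instance with $p(x)>0.99$ and $\|p-q\|_{TV}<0.01$ in which a rule hits $x$ in mean time $O(M^4)$ from every start. Metropolis has $E[\tau(x)]\ge2^M$, and $\bar H_{r'}(x)\ge2^M$ for every heuristic $r'$.*

Lifting the Metropolis chain does not close the gap in Theorem 5. A lift has the same flux out of $S$, so its round-trip time is still at least $m^{M+1}/\delta^2$.

The large set of keys is also necessary. In Lemma 2 with $r'=r$, every label can be treated as $x_\ell$ was. This bounds the Metropolis time by $8T^2\sum_\ell|\Omega_\ell|$. An example of order $T^{M+1}$ therefore needs order $T^{M-1}$ labels, which is what ours uses for fixed $M$ and $\delta$.

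## 5 Future work

Our results concern the worst case over targets, and the fast rules are built for their targets. Three questions remain.

1. *Both chains started from $q$.* Our upper bounds do not cover this comparison, and its answer is different. Take $p=(1-2\epsilon,\epsilon,\epsilon)$ and $q=(\epsilon,\epsilon,1-2\epsilon)$ with $\epsilon<1/3$. Forbidding the Metropolis moves between states 1 and 3 changes $E[\tau(2)]$ from $1/(3\epsilon^2)$ to $2/\epsilon-3$, so the exponent $3/2$ fails. What replaces it, and what happens for $M\ge2$?
2. *Rules with limited knowledge.* How much of the gain is available to a rule that only evaluates ratios of $p$ along its own trajectory?
3. *Composite proposals.* What is the exponent when the samplers update overlapping blocks of coordinates?

## References

[1] D. Aldous and J. Fill, *Reversible Markov Chains and Random Walks on Graphs*, unfinished monograph, 2002.

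[2] F. Ascolani, G.O. Roberts and G. Zanella, "Scalability of Metropolis-within-Gibbs schemes for high-dimensional Bayesian models", arXiv:2403.09416, 2024.

[3] J. Bierkens, "Non-reversible Metropolis-Hastings", *Statistics and Computing*, 26, 1213–1228, 2016.

[4] F. Chen, L. Lovász and I. Pak, "Lifting Markov chains to speed up mixing", *Proc. of STOC*, 275–281, 1999.

[5] M.C.H. Choi and L.-J. Huang, "On hitting time, mixing time and geometric interpretations of Metropolis-Hastings reversiblizations", arXiv:1810.11763, 2018.

[6] P. Diaconis, S. Holmes and R.M. Neal, "Analysis of a nonreversible Markov chain sampler", *Annals of Applied Probability*, 10, 726–752, 2000.

[7] A. Eberle and F. Lörler, "Non-reversible lifts of reversible diffusion processes and relaxation times", *Probability Theory and Related Fields*, 2024.

[8] M. Gao, G.O. Roberts and A.Q. Wang, "Limitations of nonreversible lifts for subgeometric diffusions", arXiv:2611.18548, 2026.

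[9] J.S. Liu, "Metropolized independent sampling with comparisons to rejection sampling and importance sampling", *Statistics and Computing*, 6, 113–119, 1996.

[10] R. Lyons and Y. Peres, *Probability on Trees and Networks*, Cambridge University Press, 2016.

[11] R. Maciuca and S.-C. Zhu, "How do heuristics expedite Markov chain search? Hitting-time analysis of the Independence Metropolis Sampler", Department of Statistics Papers, UCLA.

[12] P. Metzner, C. Schütte and E. Vanden-Eijnden, "Transition path theory for Markov jump processes", *Multiscale Modeling and Simulation*, 7, 1192–1219, 2009.

[13] P.H. Peskun, "Optimum Monte-Carlo sampling using Markov chains", *Biometrika*, 60, 607–612, 1973.
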